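\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E\,}
\newcommand{\dv}{\mathrm d}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\re}{\mathrm{Re}\,}

\begin{document}

\title[Interlacing of Cholesky pivots and Lyapunov exponents]{Interlacing of Cholesky pivots and Lyapunov exponents via the Dirichlet process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
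The Heckman-Opdam hypergeometric function of type A is the joint Mellin transform of the Cholesky pivots of a randomly rotated $\beta$-matrix. The first pivot is known to be the random mean of a Dirichlet process. We show that its law controls all the other pivots. For every $\beta>0$, every size $N$ and every positive spectrum, the $k$-th pivot lies in stochastic order between two consecutive power tilts of this law. Several pivots lie jointly between two product measures of the same kind. If $N\beta/2\to c\in(0,\infty)$ and the spectral measures converge weakly on $(0,\infty)$, it follows that finitely many pivots with $k/N\to x\in(0,1)$ become independent, and we identify their limits as tilts of the Markov-Krein transform. We also prove that the Lyapunov exponents of an isotropic product with fixed positive singular values are within Kolmogorov distance $(1+1/\beta)/N$ of the law given by the $S$-transform.
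\end{abstract}

\maketitle

\section{Introduction and Main results}

\subsection{Overview}

The Mellin transform turns products of independent positive random variables into products of functions. For positive definite matrices this role is played by the \textit{Gelfand-Naimark integral}. Let $U$ be Haar distributed on the orthogonal ($\beta=1$) or unitary ($\beta=2$) group, and let $d_k$ be the $k$-th leading principal minor of $U\diag(\vec a)U^*$, with $d_0=1$. The integral is
\begin{equation}\label{GN}
 J_N^{(\beta)}(\vec s;\vec a)=\E\prod_{k=1}^NP_k^{s_k},\qquad P_k:=\frac{d_k}{d_{k-1}}.
\end{equation}
The $P_k$ are the pivots of the Cholesky factorisation, and we call $k/N$ the \textit{depth} of $P_k$. The pivots can be defined for all $\beta>0$, and \eqref{GN} is then the \textit{Heckman-Opdam hypergeometric function}.

The pivots also govern long products. Let $\beta=1,2$ and $\Pi_n=X_n\cdots X_1$, where $X_j=\diag(\vec a)^{1/2}U_j$ with independent Haar matrices $U_j$. By Newman's formula \cite{Ne86} (see \cite{Fo13} for $\beta=2$), the $k$-th largest eigenvalue of $\Pi_n^*\Pi_n$ is almost surely $\exp(n\lambda_k+o(n))$, where
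\begin{equation}\label{lyap}
 \lambda_k:=\E\log P_k .
\end{equation}
We take \eqref{lyap} as the definition of the \textit{Lyapunov exponents} for general $\beta$. For $\beta=1$ Newman found their limiting distribution as $N\to\infty$, and Kargin \cite{Ka08} expressed it through the $S$-transform of free probability.

When $\beta$ depends on $N$, the relevant parameter is $c=\lim N\beta/2$. The cases $c=0$, $0<c<\infty$ and $c=\infty$ are the \textit{classical}, \textit{high temperature} and \textit{free} regimes. Following the additive results of \cite{MP22,BGCG22}, Zhang \cite{Zh25} studied the rank-one function $\E P_1^u$ at high temperature. It is the Mellin transform of the random mean of a Dirichlet process, and this leads to the Markov-Krein transform $\rho^{(c)}$ of the limiting spectral measure $\rho$.

This concerns only the first of the $N$ pivots. We ask what the Dirichlet process says about the others, and hence about the Lyapunov exponents. At high temperature the answer is that
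\begin{equation*}
 \Law(P_k)\longrightarrow \mathrm{const}\cdot y^{-cx}\rho^{(c)}(\dv y)\qquad\text{as } k/N\to x,
\end{equation*}
under the assumptions of Theorem~\ref{thm_limit}. This limit follows from an inequality that holds for every $N$ and every $\beta$. The paper has three aims:
\begin{itemize}
\item to prove that the laws of the pivots interlace with the power tilts of one Dirichlet mean;
\item to find the limit of the Heckman-Opdam function at fixed rank, with fixed exponents placed at macroscopic depths, in all three regimes;
\item to give a finite $N$ form of the law of Newman and Kargin, valid for every positive spectrum, and to find its high temperature counterpart.
\end{itemize}

\subsection{Preliminaries and main results}

\subsubsection{Probability measures and convergence assumptions}

Let $\rho$ be a probability measure on $(0,\infty)$, and let $\check\rho$ be its image under $a\mapsto1/a$. We write $\rho\in\mathcal V$ if $\int\log(1+a)\rho(\dv a)<\infty$. For $0<c<\infty$ let $D_{c\rho}$ be the Dirichlet process with parameter $c\rho$, and let $D_{0\rho}$ be a unit mass at a $\rho$-distributed point. If $\rho\in\mathcal V$, the random mean $\int a\,D_{c\rho}(\dv a)$ is finite, and its law is denoted by $\rho^{(c)}$.

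For $0\le c<\infty$ and $x\in[0,1]$ put
\begin{equation}\label{ZYW}
 Z=\int\frac{a}{1+a}D_{c\rho}(\dv a),\qquad Y=\frac Z{1-Z},\qquad W_x=Z^{-cx}(1-Z)^{-c(1-x)}=Y^{-cx}(1+Y)^c .
\end{equation}
Whenever $\E W_x<\infty$, we define the \textit{tilted Markov-Krein transform} $\rho^{(c,x)}$ by
\[
 \int f\,\dv\rho^{(c,x)}=\frac{\E[W_xf(Y)]}{\E W_x}.
\]
Clearly $\rho^{(0,x)}=\rho$. Lemma~\ref{lem_mellin} shows that
\begin{equation}\label{tilt}
 \rho^{(c,x)}(\dv y)\propto y^{-cx}\rho^{(c)}(\dv y)\qquad\text{if }\rho\in\mathcal V,
\end{equation}
and that for $0<x<1$ the measure $\rho^{(c,x)}$ exists for every $\rho$, even when $\rho^{(c)}$ does not.

For $0<x<1$ let $q_\rho(x)$ be the unique $y>0$ solving Newman's equation
\begin{equation}\label{q}
 \int\frac{a}{xa+(1-x)y}\,\rho(\dv a)=1 .
\end{equation}
In terms of the $S$-transform, $q_\rho(x)=1/S_\rho(-x)$. We set $\rho^{(\infty,x)}:=\delta_{q_\rho(x)}$. It is convenient to put $q_\rho(x)=+\infty$ for $x\le0$ and $q_\rho(x)=0$ for $x\ge1$. For $0<c\le\infty$ let
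\[
 L_{c,\rho}(x):=\int\log y\,\rho^{(c,x)}(\dv y),
\]
and let $\nu_{c,\rho}$ be the image of the Lebesgue measure on $(0,1)$ under $L_{c,\rho}$. Thus $\nu_{\infty,\rho}$ is the law of Newman and Kargin.

A \textit{spectrum} is a deterministic vector $\vec a$ with $0<a_1\le\ldots\le a_N$. We write
\[
 \theta=\frac\beta2,\qquad c_N=N\theta,\qquad \rho_N=\frac1N\sum_{j=1}^N\delta_{a_j}.
\]
In limit statements both $\vec a$ and $\beta$ depend on $N$.

\begin{assumption}[Convergence of the spectra]\label{a1}
The measures $\rho_N$ converge weakly to a probability measure $\rho$ on $(0,\infty)$, and $c_N\to c\in[0,\infty]$.
\end{assumption}

Every depth $x\in(0,1)$ is called \textit{admissible}. The depth $x=0$ is admissible if $c<\infty$ and
\begin{equation}\label{tail}
 \lim_{R\to\infty}\limsup_{N\to\infty}\ c_N\int_R^\infty\log a\,\rho_N(\dv a)=0 .
\end{equation}
The depth $x=1$ is admissible if $c<\infty$ and \eqref{tail} holds for $\check\rho_N$. Finally, we fix $\alpha_+,\alpha_-\ge0$ such that
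\begin{equation}\label{mom}
 \sup_N\int(a^{\alpha_+}+a^{-\alpha_-})\,\rho_N(\dv a)<\infty .
\end{equation}
The choice $\alpha_+=\alpha_-=0$ is always allowed.

\subsubsection{Pivots and symmetric functions}

We use the $\beta$-corners process \cite{Ner03,FR05,GM20}. Let $\vec\sigma^{[1]},\ldots,\vec\sigma^{[N]}$ be independent, with $\vec\sigma^{[n]}\in\R^n$ following the Dirichlet distribution $\mathrm{Dir}_{\theta,\ldots,\theta}$. Start from $\vec a^{[N]}=\vec a$, and let $\vec a^{[n-1]}$ consist of the ordered roots of
\begin{equation}\label{poly}
 \sum_{j=1}^n\sigma_j^{[n]}\prod_{i\ne j}\big(z-a_i^{[n]}\big).
\end{equation}
Put $d_n=\prod_ja_j^{[n]}$ and define $P_n$ and $J_N^{(\beta)}$ by \eqref{GN}. For $\beta=1,2$ the vectors $\vec a^{[n]}$ are jointly distributed as the spectra of the leading corners of $U\diag(\vec a)U^*$. Taking $z=0$ in \eqref{poly} gives
\begin{equation}\label{harm}
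 P_n=\Big(\sum_{j=1}^n\sigma_j^{[n]}/a_j^{[n]}\Big)^{-1}\in[a_1,a_N].
\end{equation}

We normalise the Heckman-Opdam function $\mathcal F_{\log\vec a}(\vec y;\theta)$ to be $1$ at $\vec y=-\theta(0,1,\ldots,N-1)$. Its integral formula over interlacing arrays, due to Borodin and Gorin \cite{BG15} (see also \cite{CK26}), reads
\begin{equation}\label{HO}
 \E\prod_{k=1}^NP_k^{s_k}=\mathcal F_{\log\vec a}\big(s_1,\,s_2-\theta,\,\ldots,\,s_N-(N-1)\theta;\theta\big),\qquad\vec s\in\C^N .
\end{equation}
The only property of $\mathcal F_{\log \vec a}(\vec y;\theta)$ that we use is its symmetry in $y_1,\ldots,y_N$.

For $0\le k\le N$ we define the tilted Dirichlet mean
\begin{equation}\label{pi}
 \pi_k[\vec a](\dv y):=\frac{y^{-k\theta}\,\mathbb P(M\in\dv y)}{\E M^{-k\theta}},\qquad M=\sum_{j=1}^N\sigma_ja_j,\quad\vec\sigma\sim\mathrm{Dir}_{\theta,\ldots,\theta}.
\end{equation}
By \eqref{tilt}, $\pi_k[\vec a]=\rho_N^{(c_N,k/N)}$. We use the same notation, with the same $\theta$, for shorter spectra.

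For probability measures on $\R^r$, the stochastic order $\mu\preceq\nu$ means that $\int f\dv\mu\le\int f\dv\nu$ for every bounded measurable $f$ that is non-decreasing in each coordinate. This order is preserved under weak limits.

\subsubsection{Main results}

\begin{theorem}[Interlacing of the pivots]\label{thm_int}
For every $\beta>0$, every spectrum $\vec a$ and $1\le k\le N$,
\begin{equation}\label{int1}
 \pi_k[\vec a]\ \preceq\ \Law(P_k)\ \preceq\ \pi_{k-1}[\vec a].
\end{equation}
More generally, for $1\le k_1<\ldots<k_r\le N$,
\begin{equation}\label{intr}
 \bigotimes_{i=1}^r\pi_{k_i}[a_1,\ldots,a_{N-r+i}]\ \preceq\ \Law(P_{k_1},\ldots,P_{k_r})\ \preceq\ \bigotimes_{i=1}^r\pi_{k_i-i}[a_i,\ldots,a_N].
\end{equation}
\end{theorem}

For fixed $r$ and admissible depths the two sides of \eqref{intr} have the same limit. This gives the next theorem.

\begin{theorem}[The Mellin transform at macroscopic depth]\label{thm_limit}
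Let Assumption~\ref{a1} hold. Fix $r$, and let $k_1<\ldots<k_r$ satisfy $k_i/N\to x_i$, where the $x_i$ are admissible and need not be distinct. Then $(P_{k_1},\ldots,P_{k_r})$ converges in law to $\bigotimes_i\rho^{(c,x_i)}$. The factors are as follows.
\begin{enumerate}
\item \textbf{Classical regime:} $\rho^{(0,x)}=\rho$.
\item \textbf{High temperature regime:} $\rho^{(c,x)}$ is the tilted Markov-Krein transform, which is proportional to $y^{-cx}\rho^{(c)}(\dv y)$ when $\rho\in\mathcal V$.
\item \textbf{Free regime:} $\rho^{(\infty,x)}$ is the unit mass at $1/S_\rho(-x)$.
\end{enumerate}
Moreover, let $\vec s$ have the fixed entry $u_i\in\C$ in position $k_i$ and zeros elsewhere. Suppose that
\begin{equation}\label{range}
 \max_i\frac{(\re u_i)_+}{\alpha_++cx_i}+\max_i\frac{(\re u_i)_-}{\alpha_-+c(1-x_i)}<1,
\end{equation}
where $0/0=0$. Then
\begin{equation}\label{limitJ}
 \lim_{N\to\infty}J_N^{(\beta)}(\vec s;\vec a)=\prod_{i=1}^r\int y^{u_i}\rho^{(c,x_i)}(\dv y).
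\end{equation}
\end{theorem}

We write $\dv_K$ for the Kolmogorov distance, that is, the uniform distance between distribution functions.

\begin{theorem}[The Lyapunov exponents]\label{thm_lyap}
Let $\lambda_k$ be given by \eqref{lyap}, and let $\Lambda_N=\frac1N\sum_k\delta_{\lambda_k}$.
\begin{enumerate}
\item For every $\beta>0$, every spectrum $\vec a$ and $1\le k\le N$,
\begin{equation}\label{chain}
 \log q_{\rho_N}\Big(\frac{k+1/\beta}N\Big)\le L_{c_N,\rho_N}\Big(\frac kN\Big)\le\lambda_k\le L_{c_N,\rho_N}\Big(\frac{k-1}N\Big)\le\log q_{\rho_N}\Big(\frac{k-1-1/\beta}N\Big).
\end{equation}
Consequently
\begin{equation}\label{kolm}
 \dv_K(\Lambda_N,\nu_{c_N,\rho_N})\le\frac1N,\qquad \dv_K(\Lambda_N,\nu_{\infty,\rho_N})\le\frac{1+1/\beta}N .
\end{equation}
\item Under Assumption~\ref{a1} with $c\in(0,\infty]$, one has $\lambda_k\to L_{c,\rho}(x)$ whenever $k/N\to x\in(0,1)$, and $\Lambda_N\to\nu_{c,\rho}$ weakly.
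\end{enumerate}
\end{theorem}

\begin{remark}[Technical conditions and generalisations]\
\begin{enumerate}
\item Condition \eqref{range} holds for all imaginary $u_i$. It holds on all of $\C^r$ if $c=\infty$, and also if $\alpha_\pm$ can be taken arbitrarily large. For $r=1$ and $0<c<\infty$ it allows $-c(1-x)<\re u<cx$ without any moment assumption.
\item For $0<c<\infty$, condition \eqref{tail} is necessary for tightness of $P_1$. Indeed, $P_1$ has the law of $M$, so $\E(1+zP_1)^{-c_N}=\exp(-c_N\int\log(1+za)\rho_N(\dv a))$ by \eqref{CR}. Tightness makes this tend to $1$ uniformly in $N$ as $z\to0^+$, and $\log(1+za)\ge\frac12\log a$ for $a\ge z^{-2}$.
\item For $\beta=1,2$, consider independent copies of a right-invariant random matrix whose squared singular values $\vec a$ are random, with $\E|\log a_j|<\infty$. By Newman's formula the Lyapunov exponents are the averages of $\lambda_k$ over $\vec a$. They therefore satisfy \eqref{chain} with every term averaged.
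\item Sharpness of \eqref{int1} and \eqref{kolm} is discussed in Section~\ref{s_sharp}.
\end{enumerate}
\end{remark}

\subsubsection{Strategy of the proofs}\

\smallskip\noindent\emph{Step I.} We weight the corners process by $d_k^{-\theta}$. By the symmetry of $\mathcal F$, this moves the $k$-th pivot to the last position, where its law is exactly $\pi_k$ (Lemma~\ref{lem_sym}).

\smallskip\noindent\emph{Step II.} The weight is a decreasing function of $\vec a^{[k]}$, while $P_1,\ldots,P_k$ are increasing in it. The vector $\vec a^{[k]}$ is positively associated for every $\beta$ (Lemma~\ref{lem_fkg}), so removing the weight can only increase these pivots. This gives the lower bounds in Theorem~\ref{thm_int}. Inverting the spectrum gives the upper bounds.

\smallskip\noindent\emph{Step III.} We express $L_{c,\rho}(x)$ through the mean of a log-concave density on $\R$. A comparison with the logarithm of a ratio of gamma variables bounds it by the $S$-transform (Theorem~\ref{thm_S}).

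\smallskip\noindent\emph{Step IV.} The limit theorems then follow from continuity of $\rho^{(c,x)}$ in $(\rho,c,x)$ (Proposition~\ref{prop_cont}).

\subsubsection{Organisation of the paper}

Section~\ref{s2} treats the measures $\rho^{(c,x)}$ and involves no matrices. Section~\ref{s3} proves the three theorems. Section~\ref{s4} compares them with earlier work, discusses sharpness, and proves a law of large numbers for the high temperature multiplicative convolution.

\section{Dirichlet process and the tilted Markov-Krein transform}\label{s2}

We use the Markov-Krein correspondence in the real form of Cifarelli and Regazzini \cite{CR90,LR04}. If $0<c<\infty$ and $h>0$ is measurable and bounded away from $0$, then
\begin{equation}\label{CR}
 \E\Big(\int h\,\dv D_{c\rho}\Big)^{-c}=\exp\Big(-c\int\log h\,\dv\rho\Big).
\end{equation}
By monotone convergence, \eqref{CR} also holds for every bounded $h>0$, where both sides may be infinite.

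Replacing $\rho$ by $\check\rho$ replaces $Z$ by $1-Z$ in \eqref{ZYW}. Together with \eqref{q} this gives
\begin{equation}\label{inv}
 \check\rho^{(c,1-x)}\text{ is the image of }\rho^{(c,x)}\text{ under }y\mapsto1/y,\qquad q_{\check\rho}(1-x)=1/q_\rho(x).
\end{equation}

\subsection{The Mellin transform}

For $0<c<\infty$ and $t\in\R$ let
\[
 V(t)=c\int\log\frac{1+ae^t}{1+a}\,\rho(\dv a),\qquad F(t)=\frac{V'(t)}c=\int\frac{ae^t}{1+ae^t}\,\rho(\dv a).
\]
The function $F$ increases strictly from $0$ to $1$, and \eqref{q} says that
\begin{equation}\label{qF}
 \log q_\rho(x)=\log\frac x{1-x}-F^{-1}(x),\qquad0<x<1 .
\end{equation}
Jensen's inequality gives $F'\le F(1-F)$. Hence $q_\rho$ is non-increasing, and it is strictly decreasing on $(0,1)$ unless $\rho$ is a point mass.

\begin{lemma}\label{lem_mellin}
Let $0<c<\infty$. For $0<\re s<c$,
\begin{equation}\label{mellin}
 \frac{\Gamma(s)\Gamma(c-s)}{\Gamma(c)}\,\E\big[Y^{-s}(1+Y)^c\big]=\int_\R e^{st-V(t)}\dv t,
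\end{equation}
and both sides converge absolutely. In particular $\E W_x<\infty$ for $0<x<1$. Moreover,
\begin{equation}\label{W0}
 \E W_0=\exp\Big(c\int\log(1+a)\rho(\dv a)\Big),
\end{equation}
and \eqref{tilt} holds.
\end{lemma}

\begin{proof}
Formula \eqref{CR} with $h=(1+ae^t)/(1+a)$ gives $\E[(1+Y)^c(1+Ye^t)^{-c}]=e^{-V(t)}$. We integrate this against $e^{st}\dv t$ and use
\[
 \int_\R e^{st}(1+ye^t)^{-c}\dv t=\frac{\Gamma(s)\Gamma(c-s)}{\Gamma(c)}\,y^{-s}.
\]
The right side of \eqref{mellin} converges absolutely because $V'$ increases from $0$ to $c$. Tonelli's theorem proves \eqref{mellin} for real $s$, and Fubini's theorem extends it to complex $s$. Formula \eqref{W0} is \eqref{CR} with $h=1/(1+a)$.

If $\rho\in\mathcal V$, the same computation with $h=1+ae^t$ gives
\[
 \int y^{-s}\rho^{(c)}(\dv y)=\frac{\E[Y^{-s}(1+Y)^c]}{\E W_0},\qquad 0<\re s<c.
\]
By uniqueness of the Mellin transform, $\rho^{(c)}(\dv y)\propto(1+y)^c\,\mathbb P(Y\in\dv y)$. This is \eqref{tilt}.
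\end{proof}

Let $0<x<1$ and $s=cx$, and let $T$ be a random variable with density proportional to $e^{st-V(t)}$. The logarithmic derivative of \eqref{mellin} in $s$ is
\begin{equation}\label{LT}
 L_{c,\rho}(x)=\psi(s)-\psi(c-s)-\E T,
\end{equation}
where $\psi$ is the digamma function. We also note that $L_{c,\rho}$ is non-increasing, since its derivative is $-c$ times the variance of $\log y$ under $\rho^{(c,x)}$.

\subsection{Comparison with the \texorpdfstring{$S$}{S}-transform}

\begin{theorem}\label{thm_S}
For every probability measure $\rho$ on $(0,\infty)$, every $0<c<\infty$ and every $0<x<1$,
\begin{equation}\label{S}
 \log q_\rho\Big(x+\frac1{2c}\Big)\le L_{c,\rho}(x)\le\log q_\rho\Big(x-\frac1{2c}\Big).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{inv} it suffices to prove the upper bound, and we may assume that $\xi:=x-\frac1{2c}>0$. Put $s=cx=c\xi+\frac12$ and $t_0=F^{-1}(\xi)$. The function $p(a)=ae^{t_0}/(1+ae^{t_0})$ has $\int p\,\dv\rho=\xi$, so
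\[
 p_0:=\frac1{1-\xi}\int p(1-p)\,\dv\rho\in(0,\xi].
\]
For every real $t$ the map $p\mapsto(1-p+pe^t)^{-1}$ is convex on $[0,1]$. Jensen's inequality for the probability measure $(1-p)\dv\rho/(1-\xi)$ gives
\[
 1-F(t_0+t)=\int\frac{1-p}{1-p+pe^t}\,\dv\rho\ \ge\ \frac{1-\xi}{1-p_0+p_0e^t}.
\]
Set $e^\tau=p_0/(1-p_0)$ and $\kappa=c(1-\xi)e^\tau$, so that $0<\kappa\le c\xi$. The logarithmic derivative of the density of $T-t_0$ then satisfies
\[
 s-cF(t_0+t)\ \ge\ -(c-s)+\frac{(c-s)+(\kappa+\frac12)}{1+e^{t+\tau}},\qquad t\in\R .
\]
The right side is the logarithmic derivative of the density of $\log(G_1/G_2)-\tau$, where $G_1$ and $G_2$ are independent gamma variables of shapes $\kappa+\frac12$ and $c-s$. The ratio of the first density to the second is therefore non-decreasing, so $T-t_0$ is stochastically the larger variable. Taking means,
\begin{equation}\label{ET}
 \E T-t_0\ \ge\ \psi(\kappa+\tfrac12)-\log\kappa+\log\big(c(1-\xi)\big)-\psi(c-s).
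\end{equation}
The function $\psi(\kappa+\frac12)-\log\kappa$ is decreasing, because
\[
 \psi'(\kappa+\tfrac12)=\sum_{n\ge0}\frac1{(\kappa+n+\frac12)^2}<\sum_{n\ge0}\frac1{(\kappa+n)(\kappa+n+1)}=\frac1\kappa .
\]
We may thus replace $\kappa$ by $c\xi=s-\frac12$ in \eqref{ET}. By \eqref{LT} and \eqref{qF},
\[
 L_{c,\rho}(x)\le\log\frac\xi{1-\xi}-t_0=\log q_\rho(\xi).\qedhere
\]
\end{proof}

\subsection{Convergence of measures}

\begin{proposition}\label{prop_cont}
Let Assumption~\ref{a1} hold, and let $x_N\in[0,1]$ tend to an admissible depth $x$. Then $\mu_N:=\rho_N^{(c_N,x_N)}$ converges weakly to $\rho^{(c,x)}$, and
\begin{equation}\label{mombound}
 \limsup_{N\to\infty}\int y^p\mu_N(\dv y)<\infty\qquad\text{for }-\alpha_--c(1-x)<p<\alpha_++cx .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step I: the case $c=\infty$.} The functions $F$ attached to $\rho_N$ converge pointwise to the one attached to $\rho$. By \eqref{qF}, $q_{\rho_N}\to q_\rho$ locally uniformly on $(0,1)$. For real $p$ and large $N$, Theorem~\ref{thm_S} then gives
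\[
 \log\int y^p\mu_N(\dv y)=\int_0^pL_{c_N,\rho_N}\Big(x_N-\frac v{c_N}\Big)\dv v\longrightarrow p\log q_\rho(x).
\]
This proves both claims.

\smallskip\noindent\emph{Step II: weak convergence for $c<\infty$.} Let $Z_N,Y_N,W_{N,x}$ be the variables \eqref{ZYW} for $(c_N,\rho_N)$. Put $m_j=\int(a/(1+a))^j\rho(\dv a)$. Expanding \eqref{CR} with $h=1-za/(1+a)$ in powers of $z$ gives
\[
 \E Z^n=\frac1{c(c+1)\cdots(c+n-1)}\sum_{w\in\mathfrak S_n}\ \prod_{\text{cycles }C\text{ of }w}c\,m_{|C|}.
\]
The right side is continuous in $(c,\rho)$, including at $c=0$, where it takes the correct value $m_n$. Hence $Z_N\to Z$ in law. Since $0<Z<1$, also $(W_{N,x_N},Y_N)\to(W_x,Y)$ in law. It remains to prove that $W_{N,x_N}$ is uniformly integrable.

We first claim that for every $\xi\in(0,1)$,
\begin{equation}\label{negmom}
 \limsup_N\E Z_N^{-c_N\xi}<\infty,\qquad\limsup_N\E(1-Z_N)^{-c_N\xi}<\infty .
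\end{equation}
Take $\eta\in(\xi,1)$, and then $\varepsilon>0$ such that $\{a:a/(1+a)>\varepsilon\}$ has $\rho_N$-measure at least $\eta$ for large $N$. Then $Z_N/\varepsilon$ stochastically dominates a beta variable with parameters $(c_N\eta,c_N(1-\eta))$. The moment of order $-c_N\xi$ of this variable is
\[
 \frac{\Gamma(c_N(\eta-\xi))\,\Gamma(c_N)}{\Gamma(c_N\eta)\,\Gamma(c_N(1-\xi))},
\]
which has a finite limit, also when $c=0$. This proves the first bound in \eqref{negmom}, and the second is symmetric.

One of $Z_N$ and $1-Z_N$ is at least $\frac12$, so
\[
 W_{N,x_N}\le2^{c_N}\big(Z_N^{-c_Nx_N}+(1-Z_N)^{-c_N(1-x_N)}\big).
\]
If $x>0$, the second term is bounded in $L^{1+\delta}$ for some $\delta>0$, by \eqref{negmom}. If $x=0$, we bound it by $W_{N,0}$, which converges in law to $W_0$. By \eqref{W0} and \eqref{tail} we have $\E W_{N,0}\to\E W_0<\infty$, the limit being $1$ when $c=0$. So $W_{N,0}$ is uniformly integrable. The first term is treated in the same way, according to whether $x<1$ or $x=1$.

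\smallskip\noindent\emph{Step III: moments for $c<\infty$.} By \eqref{inv} it suffices to consider $p>0$. Suppose first that $\alpha_+=0$, so that $0<x-p/c<1$. Then
\[
 \int y^p\mu_N(\dv y)=\frac{\E W_{N,x_N-p/c_N}}{\E W_{N,x_N}} .
\]
The numerator is bounded for large $N$ by Step II, and the denominator is at least $1$.

Now let $\alpha:=\alpha_+>0$ and $b=\min\{\alpha,1\}$. The variable $M$ of \eqref{pi} satisfies $M^\alpha\le\sum_j\sigma_j^ba_j^\alpha$, by subadditivity if $\alpha\le1$ and by convexity otherwise. Therefore
\[
 \E M^\alpha\le\frac{\Gamma(\theta+b)\,\Gamma(c_N+1)}{\Gamma(\theta+1)\,\Gamma(c_N+b)}\int a^\alpha\rho_N(\dv a),
\]
which is bounded by \eqref{mom}. Increasing $p$ if necessary, we may assume that $0<p-c_Nx_N<\alpha$ for large $N$. Jensen's inequality in the denominator gives
\[
 \int y^p\mu_N(\dv y)=\frac{\E M^{p-c_Nx_N}}{\E M^{-c_Nx_N}}\le(1+\E M^\alpha)\,(\E M^\alpha)^{c_Nx_N/\alpha},
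\]
and the right side is bounded.
\end{proof}

\section{Proof of the main theorems}\label{s3}

For fixed weights $\vec\sigma^{[n]}$ the corners process is continuous in $\vec a$, and so are the measures \eqref{pi}. In proving Theorem~\ref{thm_int} and the two lemmas below we may therefore assume that the $a_j$ are distinct. Then every level has distinct entries almost surely. Given $\vec a^{[n]}=\vec v$, the vector $\vec a^{[n-1]}=\vec b$ has the Dixon-Anderson density \cite{An91,FR05}
\begin{equation}\label{DA}
 \frac{\Gamma(n\theta)}{\Gamma(\theta)^n}\,\frac{\Delta(\vec b)}{\Delta(\vec v)^{2\theta-1}}\prod_{i=1}^n\prod_{j=1}^{n-1}|v_i-b_j|^{\theta-1},\qquad\vec b\in\prod_{j=1}^{n-1}(v_j,v_{j+1}),
\end{equation}
where $\Delta(\vec b)=\prod_{i<j}(b_j-b_i)$.

\subsection{Symmetries of the pivots}

We write $\vec a^{-1}=(1/a_N,\ldots,1/a_1)$. All pivots lie in a compact subset of $(0,\infty)$, so an identity between joint Mellin transforms is an identity between measures.

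\begin{lemma}\label{lem_sym}\
\begin{enumerate}
\item The pivots of $\vec a^{-1}$ are jointly distributed as $(1/P_N,\ldots,1/P_1)$.
\item One has $\Law(P_1)=\pi_0[\vec a]$ and $\Law(P_N)=\pi_N[\vec a]$. The image of $\pi_k[\vec a^{-1}]$ under $y\mapsto1/y$ is $\pi_{N-k}[\vec a]$.
\item For $1\le k\le N$ and every bounded measurable $f$,
\begin{equation}\label{move}
 \E\big[d_k^{-\theta}f(P_1,\ldots,P_{k-1},P_k)\big]=d_N^{-\theta}\,\E\big[P_N^{(N-k)\theta}f(P_1,\ldots,P_{k-1},P_N)\big].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Replace all entries of $\vec v$ and $\vec b$ in \eqref{DA} by their reciprocals. This multiplies $\Delta(\vec v)$, $\Delta(\vec b)$, $\prod|v_i-b_j|$ and $\dv\vec b$ by
\[
 d_n^{-(n-1)},\qquad d_{n-1}^{-(n-2)},\qquad d_n^{-(n-1)}d_{n-1}^{-n},\qquad d_{n-1}^{-2},
\]
respectively. The transition measure is thus multiplied by $d_n^{(n-1)\theta}d_{n-1}^{-n\theta}$. The product of these factors over $n$ is $\prod_nP_n^{(2n-N-1)\theta}$. By \eqref{HO},
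\[
 J_N^{(\beta)}(\vec s;\vec a^{-1})=\E\prod_{n=1}^NP_n^{-s_n+(2n-N-1)\theta}=\mathcal F_{\log\vec a}\big((-s_n-(N-n)\theta)_{n=1}^N;\theta\big).
\]
Reversing the order of the arguments turns the right side into $J_N^{(\beta)}(-s_N,\ldots,-s_1;\vec a)$.

(2) By (1), $P_1$ is distributed as the reciprocal of the last pivot of $\vec a^{-1}$. By \eqref{harm} this has the law of $M$. Next, \eqref{HO} and the symmetry of $\mathcal F$ give
\[
 \E\big[d_N^{-\theta}P_N^u\big]=\mathcal F_{\log\vec a}(-\theta,\ldots,-(N-1)\theta,u-N\theta;\theta)=\E P_1^{u-N\theta}.
\]
Since $d_N$ is deterministic, $\Law(P_N)=\pi_N[\vec a]$. By (1) again, $\pi_N[\vec a]$ is the image of $\pi_0[\vec a^{-1}]$ under $y\mapsto1/y$. Tilting this image by $y^{k\theta}$ proves the last claim.

(3) Take $f=\prod_{j\le k}y_j^{u_j}$ and write $d_n=P_1\cdots P_n$. By \eqref{HO}, the two sides of \eqref{move} are the values of $\mathcal F_{\log\vec a}$ at
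\begin{align*}
 &\big(u_1-\theta,\ldots,u_{k-1}-(k-1)\theta,\ \ u_k-k\theta,\ \ -k\theta,\ldots,-(N-1)\theta\big),\\
 &\big(u_1-\theta,\ldots,u_{k-1}-(k-1)\theta,\ \ -k\theta,\ldots,-(N-1)\theta,\ \ u_k-k\theta\big).
\end{align*}
These vectors differ by a permutation.
\end{proof}

\subsection{Monotonicity and positive association}

A random vector $X$ is \textit{associated} if $\mathrm{Cov}(f(X),g(X))\ge0$ for all bounded non-decreasing $f$ and $g$. We use the FKG inequality in the following form \cite{KR80}: if a probability density $w$ on a product of intervals satisfies $w(\vec b\vee\vec b')\,w(\vec b\wedge\vec b')\ge w(\vec b)\,w(\vec b')$, then it is the density of an associated vector.

\begin{lemma}\label{lem_fkg}
Let $1\le k\le N$.
\begin{enumerate}
\item For fixed weights, the levels $\vec a^{[n]}$ and the pivots $P_n$ with $n\le k$ are non-decreasing functions of $\vec a^{[k]}$.
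\item The vector $\vec a^{[k]}$ is associated.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The polynomial \eqref{poly} is the characteristic polynomial of the compression of $\diag(\vec a^{[n]})$ to the hyperplane orthogonal to the unit vector with entries $(\sigma_j^{[n]})^{1/2}$. This hyperplane does not depend on $\vec a^{[n]}$. By the min-max principle, $\vec a^{[n-1]}$ is non-decreasing in $\vec a^{[n]}$. So is $P_n$, by \eqref{harm}. Iterating proves the claim.

(2) As a function of $\vec b$, the density \eqref{DA} is $\Delta(\vec b)$ times a product of functions of one variable, on a product of intervals. For $i\ne j$ we have $\partial_i\partial_j\log\Delta(\vec b)=(b_j-b_i)^{-2}>0$. The FKG condition therefore holds for every $\theta$, and $\vec a^{[n-1]}$ is associated conditionally on $\vec a^{[n]}$.

We now use downward induction, starting from the constant vector $\vec a^{[N]}$. For bounded non-decreasing functions $f,g$ of $\vec a^{[n-1]}$,
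\[
 \mathrm{Cov}(f,g)=\E\mathrm{Cov}\big(f,g\mid\vec a^{[n]}\big)+\mathrm{Cov}\big(\E[f\mid\vec a^{[n]}],\E[g\mid\vec a^{[n]}]\big).
\]
We have just shown that the first term is non-negative. By (1), both conditional expectations are non-decreasing in $\vec a^{[n]}$. Hence the second term is non-negative by the induction hypothesis.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_int}}

Inequality \eqref{int1} is the case $r=1$ of \eqref{intr}. We begin with the lower bound in \eqref{intr}. Let $k=k_r$, and let $f$ be bounded and non-decreasing on $(0,\infty)^r$.

By Lemma~\ref{lem_fkg}(1), $\E[f(P_{k_1},\ldots,P_{k_r})\mid\vec a^{[k]}]$ is non-decreasing in $\vec a^{[k]}$, whereas $d_k^{-\theta}$ is decreasing. Lemma~\ref{lem_fkg}(2) and then \eqref{move} give
\begin{equation}\label{step1}
 \E f(P_{k_1},\ldots,P_{k_r})\ \ge\ \frac{\E[d_k^{-\theta}f(P_{k_1},\ldots,P_{k_r})]}{\E d_k^{-\theta}}
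 =\frac{\E[P_N^{(N-k)\theta}f(P_{k_1},\ldots,P_{k_{r-1}},P_N)]}{\E P_N^{(N-k)\theta}} .
\end{equation}

Let $P_1',\ldots,P_{N-1}'$ be the pivots of the spectrum $(a_1,\ldots,a_{N-1})$, constructed with the same weights $\vec\sigma^{[N-1]},\ldots,\vec\sigma^{[1]}$. Interlacing gives $a_j^{[N-1]}\ge a_j$. Hence $P_j\ge P_j'$ for $j\le N-1$, by Lemma~\ref{lem_fkg}(1). The $P_j'$ are independent of $P_N$, which depends only on $\vec\sigma^{[N]}$. By Lemma~\ref{lem_sym}(2), the law of $P_N$ tilted by $y^{(N-k)\theta}$ is $\pi_k[\vec a]$. Thus \eqref{step1} implies
\[
 \E f(P_{k_1},\ldots,P_{k_r})\ \ge\ \int\E f(P'_{k_1},\ldots,P'_{k_{r-1}},y)\,\pi_{k_r}[\vec a](\dv y).
\]
For $r=1$ this is the required bound. For $r>1$ we use induction on $r$, applied for each fixed $y$ to the spectrum $(a_1,\ldots,a_{N-1})$ and the indices $k_1<\ldots<k_{r-1}\le N-1$.

For the upper bound, apply the lower bound to $\vec a^{-1}$ and the indices $N+1-k_r<\ldots<N+1-k_1$. The factor belonging to the index $N+1-k_i$ is $\pi_{N+1-k_i}[1/a_N,\ldots,1/a_i]$. This spectrum has length $N+1-i$, so by Lemma~\ref{lem_sym}(2) the image of the factor under $y\mapsto1/y$ is $\pi_{k_i-i}[a_i,\ldots,a_N]$. Taking reciprocals reverses the stochastic order, and Lemma~\ref{lem_sym}(1) completes the proof.\qed

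\subsection{Proof of Theorem~\ref{thm_limit}}

Deleting at most $r-1$ points of the spectrum preserves Assumption~\ref{a1}, the admissibility of a depth, and \eqref{mom}. Proposition~\ref{prop_cont} therefore applies to the $i$-th factor on either side of \eqref{intr}, with limit $\rho^{(c,x_i)}$. Testing \eqref{intr} on the indicators of orthants $\prod_i(t_i,\infty)$ proves the convergence in law.

For \eqref{limitJ} it remains to show that $\prod_iP_{k_i}^{\re u_i}$ is uniformly integrable. Choose $A_+$ and $A_-$ strictly larger than the first and second maximum in \eqref{range}, respectively, with $A_++A_-<1$. By the upper bound in \eqref{intr},
\[
 \E\prod_iP_{k_i}^{(\re u_i)_+/A_+}\le\prod_i\int y^{(\re u_i)_+/A_+}\,\pi_{k_i-i}[a_i,\ldots,a_N](\dv y).
\]
Each exponent is either zero or lies in $(0,\alpha_++cx_i)$, so the right side is bounded by \eqref{mombound}. In the same way, the lower bound in \eqref{intr} shows that $\E\prod_iP_{k_i}^{-(\re u_i)_-/A_-}$ is bounded. By H\"older's inequality, $\prod_iP_{k_i}^{\re u_i}$ is bounded in $L^p$ with $p=1/(A_++A_-)>1$.\qed

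\smallskip
Since \eqref{intr} holds for every $r$, it also gives an error bound when the rank grows.

\begin{corollary}[Growing rank]
Let $R>1$. Suppose that $c_N\le R$, that all $a_j\in[1/R,R]$, and that $u_1,\ldots,u_r\in[-R,R]$ all have the same sign. Then for all $1\le k_1<\ldots<k_r\le N$,
\[
 \Big|\log\E\prod_{i=1}^rP_{k_i}^{u_i}-\sum_{i=1}^r\log\frac{\E M^{u_i-k_i\theta}}{\E M^{-k_i\theta}}\Big|\le C_R\,\frac{r^2}N,
\]
where $C_R$ depends only on $R$.
\end{corollary}

\begin{proof}
The function $\prod_iy_i^{u_i}$ is monotone, so \eqref{intr} bounds its expectation from both sides. If fewer than $r$ points are deleted from the spectrum, the new Dirichlet mean $M'$ is obtained from $M$ by renormalising the remaining weights. Hence $\E|M-M'|\le Rr/N$, and $\log\E M^s$ changes by $O_R(r/N)$ uniformly in $|s|\le2R$. This function of $s$ has Lipschitz constant $\log R$, and the tilts in \eqref{intr} differ from $k_i\theta$ by at most $r\theta\le Rr/N$. Summing over the $r$ factors gives the result.
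\end{proof}

\subsection{Proof of Theorem~\ref{thm_lyap}}

The two inner inequalities in \eqref{chain} follow by integrating $\log y$ in \eqref{int1}. The outer ones are Theorem~\ref{thm_S}, since $1/(2c_N)=1/(\beta N)$. At the end points $k=N$ and $k=1$ they hold by our convention for $q_{\rho_N}$.

For \eqref{kolm}, let $(g,\delta)$ be either $(L_{c_N,\rho_N},0)$ or $(\log q_{\rho_N},1/\beta)$. In both cases $g$ is non-increasing. Fix $t\in\R$, and let $x$ be the Lebesgue measure of $\{x'\in(0,1):g(x')>t\}$. If $k+\delta<Nx$, then \eqref{chain} gives $\lambda_k>t$. If $\lambda_k>t$, then \eqref{chain} gives $k-1-\delta\le Nx$. Therefore
\[
 \big|\#\{k:\lambda_k>t\}-Nx\big|\le1+\delta,
\]
which is \eqref{kolm}.

Finally, let $c>0$ and $k/N\to x\in(0,1)$. Theorem~\ref{thm_limit} with $\alpha_\pm=0$ shows that $P_k$ converges in law and that $\E P_k^{\pm p}$ is bounded for small $p>0$. So $\log P_k$ is uniformly integrable, and $\lambda_k\to L_{c,\rho}(x)$. The measure $\Lambda_N$ is the image of the Lebesgue measure on $(0,1)$ under $x\mapsto\lambda_{\lceil Nx\rceil}$, and hence converges weakly to $\nu_{c,\rho}$.\qed

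\section{Discussions}\label{s4}

\subsection{Comparison with earlier results}

\begin{enumerate}
\item Theorem 1.3 of \cite{Zh25} concerns $r=1$ and $k_1=1$. At high temperature it assumes $c>1$ and $\re u\ge1$, and Remark 1.4 there raises the removal of both restrictions. Theorem~\ref{thm_limit} removes them within the range \eqref{range}. Our moment condition is imposed on $\rho_N$, because a condition on $\rho$ alone is not enough. For $\vec a=(1,\ldots,1,N)$ one has $\rho_N\to\delta_1$, also in the extended Wasserstein distance of \cite{Zh25}, but $\E P_1\to2$.

\item At fixed $\beta$, asymptotics of \eqref{GN} were obtained in \cite{MP20,Hu25} for exponents in the first positions. For $\beta=2$ Gorin and Sun \cite{GS22} treated other positions, using determinantal formulas. These works allow exponents of order $N$, which Theorem~\ref{thm_limit} does not cover. Our results allow $\beta$ to vary freely with $N$, and at depths in $(0,1)$ the convergence in law needs no tail condition.

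\item Newman's law \cite{Ne86} is a large $N$ limit, and \cite{Ka08} concerns free operators. At finite $N$, exact formulas and non-asymptotic estimates are known for particular ensembles; see \cite{Fo13,FZ18,HP21}. We are not aware of an earlier bound of the form \eqref{int1} or \eqref{chain} for a general spectrum, even for $\beta=1,2$.

\item As $\beta\to\infty$ the levels become the roots of successive derivatives \cite{GM20}, and $d_k\to\tilde e_k:=e_k(\vec a)/\binom Nk$, where $e_k$ is the elementary symmetric polynomial. For $1<k<N$, \eqref{chain} becomes
\[
 q_{\rho_N}(k/N)\le\tilde e_k/\tilde e_{k-1}\le q_{\rho_N}((k-1)/N).
\]
This limiting case is close to Darroch's theorem on the mode of a sum of Bernoulli variables \cite{Da64}. It is also a quantitative form of the convergence of the finite $S$-transform proved in \cite{AFPU}.

\item The two tools in Section~\ref{s3} are classical. Furstenberg and Tzkoni \cite{FT71} derived identities for random sections of ellipsoids from the symmetry of spherical functions. Association of ordered eigenvalues through the Vandermonde factor goes back at least to Dykstra and Hewett \cite{DH78}. What we add is their combination through the weight $d_k^{-\theta}$.
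\end{enumerate}

\subsection{Sharpness}\label{s_sharp}

Let $k\le m<N$. Suppose that $m$ of the $a_j$ equal $1$ and that the others tend to $0$. By \eqref{pi}, $\pi_{k-1}[\vec a]$ tends to the beta law with parameters $((m-k+1)\theta,(N-m)\theta)$. In the corners process of $\vec a^{-1}$, each of the first $k-1$ steps removes one entry equal to $1$ and leaves $N-m$ diverging entries. By \eqref{harm} and Lemma~\ref{lem_sym}(1), $P_k$ tends to the same beta law. So the upper bound in \eqref{int1} is attained in the limit for every $k<N$. By inversion, the same is true of the lower bound for every $k>1$.

For \eqref{kolm}, take $N\ge2$ and $\vec a=(1,\ldots,1,1+\varepsilon)$. Let $\bar a$ and $v$ be the mean and variance of $\rho_N$. The variance of $M$ is $v/(c_N+1)$, so as $\varepsilon\to0$,
\[
 \lambda_1=\log\bar a-\frac v{\beta N+2}+O(\varepsilon^3),\qquad\log q_{\rho_N}(x)=\log\bar a-xv+O(\varepsilon^3).
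\]
The mass of $\nu_{\infty,\rho_N}$ above $\lambda_1$ thus tends to $1/(\beta N+2)$. This measure also has no atoms. Hence the supremum of $\dv_K(\Lambda_N,\nu_{\infty,\rho_N})$ over all spectra is at least
\[
 \max\Big\{\frac1{2N},\frac1{\beta N+2}\Big\}.
\]
Together with \eqref{kolm}, this shows that the law of Newman and Kargin holds uniformly over spectra if and only if $\beta N\to\infty$. We do not claim that the constant $1+1/\beta$ is optimal.

\subsection{Long products at high temperature}

In Theorem~\ref{thm_lyap}(2) the number of factors is infinite from the start, and then $N\to\infty$. The opposite order of limits can be formulated through the high temperature multiplicative convolution. Mergny \cite[Theorem 1.4(ii)]{Me26} proved that, for probability measures $\mu,\nu$ on $[0,\infty)$ with $\log(1+a)$ integrable, there is a unique such measure $\mu\otimes_c\nu$ whose Markov-Krein transform is the law of a product of independent samples from $\mu^{(c)}$ and $\nu^{(c)}$. The following is the analogue for $\otimes_c$ of the free law of large numbers of Tucci \cite{Tu10} and of Haagerup and M\"oller \cite{HM13}.

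\begin{proposition}
Let $0<c<\infty$, let $\rho\in\mathcal V$ be a probability measure on $(0,\infty)$, and let $A_n$ have the law $\rho^{\otimes_cn}$. Then $\frac1n\log A_n$ converges in law to $\nu_{c,\rho}$.
\end{proposition}

\begin{proof}
Put $m(s)=\int y^{-s}\rho^{(c)}(\dv y)$, which is finite for $0<s<c$ by Lemma~\ref{lem_mellin}. The computation in that lemma gives
\begin{equation}\label{power}
 \int_\R\exp\big(st-c\,\E\log(1+A_ne^t)\big)\dv t=\frac{\Gamma(s)\Gamma(c-s)}{\Gamma(c)}\,m(s)^n .
\end{equation}
An atom of $A_n$ at $0$ would make the left side infinite for $s$ near $c$. So $A_n>0$ almost surely.

Let $F_n$ be the function $F$ attached to the law of $A_n$. Fix $x\in(0,1)$ and put $s=cx$. The normalised integrand in \eqref{power} is a log-concave density with mode $F_n^{-1}(x)$. Differentiating the logarithm of \eqref{power} shows that it has mean $-nL_{c,\rho}(x)+O(1)$ and variance $O(n)$. The mean and the mode of a unimodal law differ by at most $\sqrt3$ standard deviations \cite{JR51}. Hence $F_n^{-1}(x)/n\to-L_{c,\rho}(x)$.

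The function $F_n$ is the distribution function of $\ell-\log A_n$, where $\ell$ is an independent standard logistic variable. We have thus shown that the quantiles of $(\ell-\log A_n)/n$ converge to $-L_{c,\rho}$. Since $\ell/n\to0$, the claim follows.
\end{proof}

\end{document}
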